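# An Adaptive Budget Allocation Approach for Input Uncertainty: Finite-Sample Percentile Intervals with Minimax Rates over Kolmogorov Width Classes

Claude

*Autonomous unpublished manuscript*

Yi and Xie constructed a confidence interval for a bootstrap percentile of a simulation's mean response, proved its coverage for normal errors, and posed the problem of minimizing the expected width for a budget of $C$ runs. We study this problem when common random numbers may be used. Our interval has finite-sample coverage whenever the errors are symmetric or have a known variance bound. Under additional moment and density-type conditions, its expected width is at most a constant times $C^{-1/2}(1+\sum_{k\le C}d_k/k)$, where the $d_k$ are the Kolmogorov widths of the simulation errors. The procedure is given no information about these widths. For every prescribed decay of the widths, we prove a matching worst-case lower bound that holds even for normal errors. It requires a confidence level above one half, a large enough budget, and a resampling distribution with small atoms. Under the conditions of the upper bound, Lipschitz simulations with a fixed number of bounded inputs attain the rate $C^{-1/2}$ with no logarithmic factor.

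Additional Key Words and Phrases: Confidence interval, common random numbers, input uncertainty, Kolmogorov width, nested simulation

## 1. INTRODUCTION

An input model fitted to finitely many observations is uncertain, and so is the mean response of the simulation that it drives. This uncertainty is commonly summarized by a percentile $Q$ of the mean response over bootstrapped input models. Each mean response must itself be estimated by simulation, so $Q$ is known only up to an error that depends on the budget. *Our goal is a confidence interval (CI) for $Q$ that is valid at a finite budget and extracts from common random numbers (CRN) as much as the simulator allows.*

The closest earlier work is Yi and Xie [2017]. Building on Lan et al. [2010], they combined order statistics, screening with CRN, and a restart. Their main result, Theorems 3.3 and 3.5 together, is that the resulting CI covers $Q$ with probability at least $1-\alpha$ when the errors are normal. They formulated the minimization of the expected width as their Problem (3) and tuned their procedure numerically, but proved no bound on the width. Zhu et al. [2025] gave a related screening interval with asymptotic coverage.

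Convergence rates have been studied in the literature on nested simulation. Equal allocation gives error of order $C^{-1/3}$ [Gordy and Juneja 2010]. For a loss probability, sequential allocation gives nearly $C^{-2/5}$ [Broadie et al. 2011]. The adaptive multilevel method of Giles and Haji-Ali [2019] gives $C^{-1/2}\log C$, and they extend it to quantiles by root finding. Crépey et al. [2026] obtain $C^{-1/2}(\log C)^{5/4}$ for quantiles by stochastic approximation. Lower bounds for related problems with independent runs appear in Wang et al. [2022] and Nguyen [2026]. None of these rates exploits dependence between runs at different input models. Other methods pool runs by using known likelihood ratios [Feng and Song 2020] or a smooth response surface [Liu et al. 2023]. We assume neither.

A separate literature uses CRN to compute many expectations at once. Boyaval and Lelièvre [2010] use the outputs at a few reference parameters as control variates for all other parameters, and Boyaval [2012] relates the variance reduction to Kolmogorov widths. We adopt this idea. Here, however, the references must be paid for from the same budget, the estimation errors are dependent, and coverage must survive if the control variates fail.

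This paper makes three contributions. The assumptions are stated in Section 2.

1. We construct a CI that uses at most $C$ runs and has finite-sample coverage under Assumption M. This assumption is weaker than normality and allows any dependence induced by CRN.
2. Under the further regularity Assumption R, the same CI has expected width $O\big(C^{-1/2}(1+\sum_{k\le C}d_k/k)\big)$ without knowledge of the Kolmogorov widths $d_k$. This is always $O(C^{-1/2}\log C)$. It is of smaller order when $d_k\to0$, and it is $O(C^{-1/2})$ when $\sum_k d_k/k<\infty$.
3. For $\alpha<1/2$, large $C$, and resampling distributions with atoms of at most $C^{-2}$, this order is optimal in the worst case over each class defined by a bound on the widths. One procedure therefore solves the minimax form of Problem (3), up to a constant factor, for all these classes simultaneously.

Section 2 describes the problem. Section 3 develops the procedure and ends with the main result, Theorem 3.5. Section 4 gives the lower bound and examples, and Section 5 concludes. The Appendix contains the proofs.

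## 2. PROBLEM DESCRIPTION AND PROPOSED APPROACH

We call a bootstrapped input model $F$ a *scenario*, and we condition on the real-world data throughout. The scenario distribution may be any distribution on a standard Borel space. Running $F$ on a random number stream $\omega$ returns

$$Y(F,\omega)=\mu(F)+\epsilon(F,\omega),$$

where $Y$ is jointly measurable and $\epsilon(F,\cdot)$ has mean zero. Fix $\alpha,\beta\in(0,1)$ and let

$$G(q)=\Pr(\mu(F)\le q),\qquad Q=\inf\{q:G(q)\ge1-\beta\},\qquad \beta_*=\min(\beta,1-\beta).$$

A procedure may draw i.i.d. scenarios and run any of them on any member of an i.i.d. sequence of streams. It sees the outputs but not the contents of the streams. Using one stream at several scenarios is CRN. Only runs are charged to the budget $C$. We want to make $\mathrm E(C_U-C_L)$ small subject to $\Pr(Q\in[C_L,C_U])\ge1-\alpha$.

Coverage needs only the following condition.

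**Assumption M.** For each $F$, the error $\epsilon(F,\cdot)$ is symmetric about zero or has variance at most 1.

Normal errors with arbitrary unknown variances satisfy it. So do general errors with a known variance bound, after a change of units.

We measure the potential benefit of CRN by the *Kolmogorov widths*

$$d_k=\inf_{\dim V\le k}\ \sup_F\ \operatorname{dist}\big(\epsilon(F,\cdot),V\big),\qquad k\ge0,$$

where $V$ ranges over linear subspaces of the space $L^2$ of square-integrable functions of $\omega$. Thus $d_0$ is the largest standard deviation of an output, and $d_k$ is what remains after the best $k$ common noise factors are removed. Put

$$\Lambda=1+\sum_{k=1}^C\frac{d_k}{k}.$$

The width bound also needs the following conditions, for a constant $A\ge1$ that the procedure does not know.

**Assumption R.**

- (R1) $d_0\le A$ and $\mathrm E|\mu(F)-Q|\le A$.
- (R2) $\Pr(\mu(F)\in I)\le A(|I|+C^{-1/2})$ for every interval $I$.
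- (R3) $|G(q)-(1-\beta)|\ge\min(|q-Q|,1)/A$ whenever $|q-Q|\ge AC^{-1/2}$.

If $G$ has a bounded density that is bounded away from zero near $Q$, then (R2) and (R3) hold with one $A$ for all $C$. The terms $C^{-1/2}$ allow the small atoms of a bootstrap distribution. Below, $K$ denotes a constant that depends only on $(A,\alpha,\beta)$ and may change from line to line.

Our approach first builds a CI for $G(q)$ at a fixed $q$. It uses CRN to label scenarios as above or below $q$, with increasing accuracy on decreasing random subsamples. A small audit with independent runs then bounds the effect of all labeling errors. *Coverage comes from the subsampling and the audit, so the labels can be tuned freely for efficiency.* A search over $q$ gives the CI for $Q$.

## 3. AN ADAPTIVE MULTILEVEL APPROACH

Every call of a routine in this section uses new streams and new randomization. Ties are broken by a fixed rule.

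### 3.1. Estimation with Common Random Numbers

The routine $\mathrm{Estimate}(n)$ estimates the means $\mu_1,\dots,\mu_M$ of given scenarios $F_1,\dots,F_M$. It selects references at random, as in the column sampling of Drineas et al. [2006]. It fits control variates by a sampling rule known from Monte Carlo approximation in $L^2$; see Krieg [2019].

Let $r=\lfloor\min(M,n)^{1/4}\rfloor$ and $N=rn$. Give $\mathbb R^N$ the inner product $\langle f,g\rangle=N^{-1}\sum_hf(h)g(h)$.

1. Choose $r^3$ references uniformly with replacement from the $M$ scenarios. Run each on the same streams $\omega_1,\dots,\omega_N$. Let $\mathcal E\subseteq\mathbb R^N$ be spanned by their output vectors and the constant vector $\mathbf 1$. For an orthonormal basis $\phi_1,\dots,\phi_D$ of $\mathcal E$, put $\Psi(h,h')=\sum_a\phi_a(h)\phi_a(h')$. Since $\mathbf 1\in\mathcal E$, we have $\Psi(h,h)\ge1$.
2. For each $i$, obtain an output $Y_i^0$ on a separate stream, and define $f_i(h)=Y(F_i,\omega_h)-Y_i^0$. Evaluating one coordinate of $f_i$ costs one run. Draw $h_1,\dots,h_n$ independently with probabilities $\Psi(h,h)/(ND)$, and set
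$$u_i=\frac Dn\sum_{a=1}^n\frac{f_i(h_a)}{\Psi(h_a,h_a)}\,\Psi(h_a,\cdot).$$
3. Draw $h_1',\dots,h_n'$ independently and uniformly, and set
$$\tilde\mu_i=Y_i^0+\langle u_i,\mathbf 1\rangle+\frac1n\sum_{a=1}^n(f_i-u_i)(h_a').$$
4. Perform Steps 1–3 five times independently. Return the median $\hat\mu_i$ of the five values of $\tilde\mu_i$.

**THEOREM 3.1.** *$\mathrm{Estimate}(n)$ uses at most $20Mn$ runs. If $d_0\le A$, then for all $x>0$,*

$$\frac1M\sum_{i=1}^M\Pr(|\hat\mu_i-\mu_i|\ge x)\le\frac{660\,(d_r^4+A^4/r)}{(nx^2)^2},\tag{1}$$

$$\max_i\Pr(|\hat\mu_i-\mu_i|\ge x)\le10\left(\frac{6A^2}{nx^2}\right)^3.\tag{2}$$

### 3.2. Screening

Fix a threshold $q$ and an integer $L\ge1$ with $4^L\le C$. For each level $\ell=0,\dots,L$, let

$$j=j(\ell)=\min(\ell,L-\ell),\qquad\mathcal T_\ell=\{2^{-k}:k\in\mathbb Z,\ 0\le k\le j/32\}.$$

A parameter $t\in\mathcal T_\ell$ is a guess at the factor by which CRN reduces standard errors at level $\ell$.

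The routine $\mathrm{Screen}(\ell,t)$ labels a *block* of $2^{\ell+j}$ scenarios by successive halving, in the manner of Karnin et al. [2013]. It has stages $i=\ell,\ell-1,\dots,0$, and stage $i$ starts with $2^{i+j}$ survivors.

1. Apply $\mathrm{Estimate}(n_i)$ to the survivors, with $n_i=\lceil t^24^\ell2^{-5i/4}\rceil$.
2. If $i\ge1$, remove the half with the largest values of $|\hat\mu-q|$. If $i=0$, remove all survivors. Each removed scenario receives the label $\mathbf 1(\hat\mu\le q)$.

The correct label is $H=\mathbf 1(\mu\le q)$. For a block of i.i.d. scenarios, let $X$ be $2^{-j}$ times the number of wrong labels, and put $e(\ell,t)=\mathrm EX$. The expected fraction of wrong labels is then $2^{-\ell}e(\ell,t)$. For the analysis only, define

$$\theta_0=1,\qquad\theta_j=\max\big(d_{\lfloor2^{j/8}\rfloor}/A,\ 2^{-1/32}\theta_{j-1}\big)\quad(j\ge1).$$

**THEOREM 3.2.** *$\mathrm{Screen}(\ell,t)$ uses at most $256\,t^22^j4^\ell$ runs. Under (R1) and (R2), $\mathrm EX^2\le Kt^{-6}$ for every $t\in\mathcal T_\ell$, and $e(\ell,t)\le K$ if also $t\ge\theta_j$.*

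### 3.3. Quantifying Finite Sampling and Screening Errors

A *profile* is a sequence $(t_0,\dots,t_L)$ with $t_\ell\in\mathcal T_\ell$ and $1/2\le t_{\ell+1}/t_\ell\le2$. Every profile has $t_0=t_L=1$. Fix a profile and an error probability $\delta\in(0,1)$.

*3.3.1. Phase I: Screening on Nested Subsamples.* Let $S$ be the smallest power of two with $S\ge\sum_\ell t_\ell$, and put

$$N_\ell=2^L\max\left(1,\frac{2^{L-\ell}}{St_\ell}\right).$$

These numbers are nonincreasing powers of two, and $N_L=2^L$. Since $\ell+j(\ell)\le L$, each $N_\ell$ is a multiple of the block size at level $\ell$.

Draw $N_0$ new scenarios, indexed by a set $I_0$. Let $I_{\ell+1}$ be a uniformly random subset of $I_\ell$ of size $N_{\ell+1}$, chosen without regard to the scenarios or outputs. Split $I_\ell$ into blocks in index order and apply $\mathrm{Screen}(\ell,t_\ell)$ to each block. Call the resulting labels $H_\ell$. Writing $\operatorname{av}_\ell$ for the average over $I_\ell$, set

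$$\widehat G=\operatorname{av}_0H_0+\sum_{\ell=1}^L\operatorname{av}_\ell(H_\ell-H_{\ell-1}).$$

This is the multilevel sum of Giles and Haji-Ali [2019], arranged as a multiphase difference estimator [Särndal et al. 1992]. In this arrangement, errors shared by a whole block are corrected at the next level.

*3.3.2. Phase II: Audit with Independent Runs.* Initially, every scenario in $I_L$ is undecided. For $k=0,\dots,L$, do the following.

1. Keep the first $3^{L-k}$ undecided scenarios, or all of them if there are fewer. Abandon the others permanently.
2. At each kept scenario, compute $\nu_k=\lceil8\log(6^{L-k+1}/\delta)\rceil$ batch means of $4^k$ runs each. Use a new stream for every run.
3. Give the verdict 1 if at least three quarters of the batch means are at most $q-2^{-k}$. Give the verdict 0 if at least three quarters exceed $q+2^{-k}$. Otherwise the scenario stays undecided.

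Let $\bar\rho_\ell$ be the fraction of $I_L$ whose verdict is missing or differs from $H_\ell$. Define

$$b_\ell=4t_\ell2^{\ell-L},\qquad W=2\sum_{\ell=0}^Lb_\ell\bar\rho_\ell+17\,S\,2^{-L}\log(18/\delta).$$

**THEOREM 3.3.** *The two phases use at most $350\cdot4^L\log(18/\delta)$ runs. Under Assumption M,*

$$\Pr\big(|\widehat G-G(q)|\le W\big)\ge1-\delta.$$

*If (R1) and (R2) also hold, then*

$$\mathrm E\big(|\widehat G-G(q)|+W\big)\le K2^{-L}\log(18/\delta)\sum_{\ell=0}^Lt_\ell\big(1+e(\ell,t_\ell)\big).\tag{3}$$

### 3.4. An Adaptive Procedure for the Percentile

The best profile in (3) depends on the unknown widths, so we choose it by a pilot experiment. For each $\ell$ and each $t\in\mathcal T_\ell$, draw $\lceil2^{j/2}\rceil$ new blocks. Apply both $\mathrm{Screen}(\ell,t)$ and $\mathrm{Screen}(\ell,1)$ to each block. Let $\hat e(\ell,t)$ be $2^{-j}$ times the average number of disagreements per block. Select the profile $(\hat t_\ell)$ that minimizes $\sum_\ell t_\ell(1+\hat e(\ell,t_\ell))$.

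**THEOREM 3.4.** *The pilot uses at most $4000\cdot4^L$ runs. Under (R1) and (R2),*

$$\mathrm E\sum_{\ell=0}^L\hat t_\ell\big(1+e(\ell,\hat t_\ell)\big)\le K\Lambda.$$

Let $\mathrm{Test}(q,L,\delta)$ consist of the pilot followed by the two phases with the selected profile. It returns $[\widehat G-W,\widehat G+W]$ and uses at most $2000\cdot4^L\log(18/\delta)$ runs. Call it *conclusive* if this interval excludes $1-\beta$. Put

$$B_0=\left\lceil\frac{2\log(4/\alpha)}{\beta_*}\right\rceil,\qquad\delta_s=\alpha2^{-s-3},\qquad K_1=4000\sum_{s\ge0}4^{-\lfloor s/4\rfloor}\log(18/\delta_s).$$

The complete procedure is as follows.

1. Run $B_0$ new scenarios once each, on separate streams. Set $[C_L,C_U]=[\min Y-1,\ \max Y+1]$.
2. Let $L$ be the largest positive integer with $B_0+K_14^L\le C$. If there is none, stop.
3. For $s=3L-1,3L-2,\dots,0$:
   - (a) Apply $\mathrm{Test}(q,L-\lfloor s/4\rfloor,\delta_s)$ at the two points $q$ that trisect $[C_L,C_U]$.
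   - (b) Take the first conclusive test, if there is one. Set $C_U=q$ if its interval lies above $1-\beta$, and $C_L=q$ if it lies below.

**THEOREM 3.5.** *Let $C\ge B_0$. The procedure depends only on $(C,\alpha,\beta)$ and never uses more than $C$ runs. Under Assumption M,*

$$\Pr(Q\in[C_L,C_U])\ge1-\alpha.$$

*If Assumption R also holds, then, with $K$ depending only on $(A,\alpha,\beta)$,*

$$\mathrm E(C_U-C_L)\le\frac K{\sqrt C}\left(1+\sum_{k=1}^C\frac{d_k}k\right).$$

## 4. OPTIMALITY AND EXAMPLES

### 4.1. A Matching Lower Bound

The next result applies to all procedures of Section 2, including those that know the scenario distribution and a bound on the widths. Its proof perturbs $G$ at many scales around one point. That device is also used for independent runs by Nguyen [2026], who credits earlier work of Dewasurendra. To handle CRN, we distribute the perturbation over many groups with independent noise factors.

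**THEOREM 4.1.** *Let $\alpha<1/2$, $A\ge4/\beta_*$, $C\ge1024\beta_*^{-6}$ and $1=\tau_0\ge\tau_1\ge\dots\ge0$. Fix a scenario distribution with no atom larger than $C^{-2}$. Let $\mathcal G$ be the class of simulators with jointly normal errors that satisfy Assumption R and have $d_k\le\tau_k$ for all $k$. Every procedure that uses at most $C$ runs and has coverage at least $1-\alpha$ throughout $\mathcal G$ satisfies*

$$\sup_{\mathcal G}\mathrm E(C_U-C_L)\ge\frac c{\sqrt C}\left(1+\sum_{k=1}^C\frac{\tau_k}k\right),$$

*where $c>0$ depends only on $\alpha$.*

The bootstrap distribution from $m$ distinct observations has largest atom $m!/m^m$. The condition on atoms therefore holds once $m$ exceeds a constant multiple of $\log C$.

Under the hypotheses of Theorem 4.1, the two bounds give the following orders for the minimax expected width.

| Bound $\tau_k$, $k\ge1$ | Minimax expected width |
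|---|---|
| $1$ | $C^{-1/2}\log C$ |
| $(1+\log k)^{-a}$, $0<a<1$ | $C^{-1/2}(\log C)^{1-a}$ |
| $(1+\log k)^{-1}$ | $C^{-1/2}\log\log C$ |
| $k^{-a}$, $a>0$ | $C^{-1/2}$ |
| $\mathbf 1(k<r)$, $2\le r\le C$ | $C^{-1/2}\log r$ |

For a nonatomic scenario distribution, the order $C^{-1/2}$ is attainable over $\mathcal G$ as $C\to\infty$ exactly when $\sum_k\tau_k/k<\infty$.

The simulators in the proof return the same output on a stream and on its antithetic partner, so antithetic sampling does not evade the bound. The proof also shows that the gain in Theorem 3.5 is due to CRN. Take $\tau_k\equiv1$ there and replace all the noise factors by a single one, so that $d_1=0$. A procedure that never reuses a stream has the same distribution as before. Its worst-case expected width is thus still at least of order $C^{-1/2}\log C$, while ours is $O(C^{-1/2})$.

### 4.2. Queues and Stochastic Activity Networks

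Suppose that each run generates $T$ inputs by inversion:

$$Y(F,\omega)=g\big(F_1^{-1}(U_1),\dots,F_T^{-1}(U_T)\big),\qquad|g(x)-g(y)|\le\sum_{i=1}^T|x_i-y_i|.\tag{4}$$

Here the $U_i$ are independent uniforms, and the scenario specifies the distributions $F_i$. The completion time of an activity network has this form. So does the average waiting time of a fixed number of customers in an initially empty first-come, first-served single-server queue. When all inputs are bootstrapped, their supports lie within the ranges of the data. We can then choose units so that each $F_i$ is supported in an interval of length $1/T$.

**COROLLARY 4.2.** *Suppose that (4) holds and that every $F_i$ is supported in an interval of length $1/T$. Then Assumption M holds, and $d_k\le\sqrt2\,k^{-1/(2T)}$ for $k\ge1$. Hence, for $C\ge B_0$, the CI has coverage at least $1-\alpha$. Under Assumption R, its expected width is at most $KT/\sqrt C$.*

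No normality is needed. The constant $A$ is measured in the chosen units and may depend on the data and on $T$.

## 5. CONCLUSIONS

Under the stated conditions, the effect of CRN on the worst-case width of a percentile CI is governed by one harmonic sum of Kolmogorov widths. A single procedure attains the optimal order without knowing the widths, and it keeps its coverage when the regularity conditions fail.

These are results about orders of magnitude. We count simulation runs only, and our constants are very large. We have done no numerical study and claim no practical advantage at the budgets tested by Yi and Xie [2017].

## APPENDIX

We use three standard facts.

- **(F1)** A binomial variable with $\nu$ trials and success probability at most $1/2$ is at least $3\nu/4$ with probability at most $e^{-\nu/8}$ [Hoeffding 1963, Theorem 1].
- **(F2)** The expectation of a continuous convex function of a sample sum from a finite population is no larger without replacement than with replacement [Hoeffding 1963, Theorem 4].
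- **(F3)** If $U$ is binomial, then $\mathrm E(U-c)_+$ and $\mathrm E(U-c)_+^2$ are both at most $\exp(2\mathrm EU-c)$. Indeed, $x_+$ and $x_+^2$ are at most $e^x$, and $\mathrm Ee^U\le e^{2\mathrm EU}$.

**PROOF. (THEOREM 3.1)** One repetition uses at most $r^4n+M(2n+1)\le4Mn$ runs.

*Mean squared error of one repetition.* Write $\epsilon_i=\epsilon(F_i,\cdot)\in L^2$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the errors of the references, and put $z_i=(I-\Pi)\epsilon_i$.

Condition on Step 1 and on $Y_i^0$. Then $u_i\in\mathcal E$ is an average of $n$ i.i.d. vectors. Their mean is $N^{-1}\sum_hf_i(h)\Psi(h,\cdot)$, which is the projection of $f_i$ onto $\mathcal E$. Since $\|\Psi(h,\cdot)\|^2=\Psi(h,h)$, their mean squared norm is $D\|f_i\|^2$. Hence the conditional expectation of $\|f_i-u_i\|^2$ is at most

$$\operatorname{dist}(f_i,\mathcal E)^2+\frac Dn\|f_i\|^2.$$

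We have $D/n\le(r^3+1)/r^4\le2/r$ and $\mathrm E\|f_i\|^2\le2A^2$. Also, $f_i$ differs from the vector $(z_i(\omega_h))_{h\le N}$ by an element of $\mathcal E$. The streams are independent of the choice of references, so $\mathrm E\operatorname{dist}(f_i,\mathcal E)^2\le\mathrm E\|z_i\|^2$.

Given Steps 1 and 2, $\tilde\mu_i$ has mean $N^{-1}\sum_hY(F_i,\omega_h)$ and variance at most $\|f_i-u_i\|^2/n$. That conditional mean has expectation $\mu_i$ and variance at most $A^2/(rn)$. Therefore

$$v_i:=\mathrm E(\tilde\mu_i-\mu_i)^2\le\frac{\mathrm E\|z_i\|^2+5A^2/r}{n}\le\frac{6A^2}n.\tag{5}$$

*Size of the residuals.* Take $d>d_r$. Choose a subspace of dimension at most $r$ that is within distance $d$ of every $\epsilon_i$, and let $P$ be its orthogonal projection. Then

$$\|z_i\|^2=\langle z_i,\epsilon_i-P\epsilon_i\rangle+\langle Pz_i,\epsilon_i\rangle\le d\|z_i\|+A\|Pz_i\|.$$

This gives $\|z_i\|^2\le d^2+2A\|Pz_i\|$, and so $\|z_i\|^4\le2d^4+8A^2\|Pz_i\|^2$.

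Let $\Gamma=M^{-1}\sum_i\epsilon_i\otimes\epsilon_i$, and let $\widehat\Gamma$ be the corresponding average over the $r^3$ references. Then $(I-\Pi)\widehat\Gamma=0$, and $\mathrm E\|\Gamma-\widehat\Gamma\|_{\rm HS}^2\le A^4/r^3$ in the Hilbert–Schmidt norm. By the Cauchy–Schwarz inequality,

$$\frac1M\sum_i\|Pz_i\|^2=\operatorname{tr}\big(P(I-\Pi)(\Gamma-\widehat\Gamma)(I-\Pi)\big)\le\sqrt r\,\|\Gamma-\widehat\Gamma\|_{\rm HS}.$$

The right side has expectation at most $A^2/r$. Letting $d\downarrow d_r$, we get $M^{-1}\sum_i\mathrm E\|z_i\|^4\le2d_r^4+8A^4/r$. Together with (5), this yields

$$\frac1M\sum_iv_i^2\le\frac{66(d_r^4+A^4/r)}{n^2}.\tag{6}$$

*The median.* Let $p_i=\Pr(|\tilde\mu_i-\mu_i|\ge x)\le v_i/x^2$. The median errs by at least $x$ only if three repetitions do. This has probability at most $10p_i^3\le10p_i^2$. Now (5) gives (2), and (6) gives (1). □

**PROOF. (THEOREM 3.2)** Since $t^2\ge2^{-j/16}$ and $i,j\le\ell$, we have $t^24^\ell2^{-5i/4}\ge2^{11\ell/16}\ge2^{j/2}$. Rounding up thus costs at most a factor of two, and the number of runs is at most

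$$40\,t^22^j4^\ell\sum_{i\ge0}2^{-i/4}\le256\,t^22^j4^\ell.$$

Every call of Estimate has $r\ge\lfloor2^{j/8}\rfloor\ge2^{j/8}/2$. Since $\theta_j\ge2^{-j/32}$, it follows that

$$d_r^4+A^4/r\le3A^4\theta_j^4.\tag{7}$$

The stages with $2^i<16A$ together label at most $16A2^j$ scenarios. Consider a stage with $2^i\ge16A$, and put $x_i=2^{i-\ell}/(64A)$. Let $B_i$ count the survivors whose estimation error at this stage is at least $x_i$. Let $U_i$ count the scenarios in the whole block with $|\mu-q|\le2x_i$.

A wrongly labeled scenario has $|\hat\mu-\mu|\ge|\hat\mu-q|$. Hence it is counted in $B_i$ or has $|\hat\mu-q|<x_i$. At most $B_i+U_i$ survivors have $|\hat\mu-q|<x_i$, and the $2^{i+j-1}$ survivors with estimates closest to $q$ are not removed. The number of wrong labels at this stage is therefore at most

$$2B_i+O_i,\qquad\text{where }O_i=(U_i-2^{i+j-1})_+.$$

The variable $U_i$ is binomial. By (R2) and $C^{-1/2}\le2^{-\ell}$,

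$$\mathrm EU_i\le2^{\ell+j}A(4x_i+2^{-\ell})\le2^{i+j}/8.$$

By (F3), both $\mathrm EO_i$ and $\mathrm EO_i^2$ are at most $\exp(-2^i/4)$.

Next, $n_ix_i^2\ge t^22^{3i/4}/(64A)^2$. Apply Theorem 3.1 conditionally on the survivors. From (2) and $B_i\le2^{i+j}$,

$$\mathrm EB_i^2\le2^{i+j}\,\mathrm EB_i\le K4^jt^{-6}2^{-i/4}.$$

Minkowski's inequality over the stages gives $\mathrm EX^2\le Kt^{-6}$. If $t\ge\theta_j$, then (1) and (7) give $\mathrm EB_i\le K2^j2^{-i/2}$. Summing over the stages gives $\mathrm EX\le K$. □

**PROOF. (THEOREM 3.3)** *Cost.* Phase I uses at most

$$256\sum_\ell N_\ell t_\ell^22^\ell\le256\sum_\ell\big(2^{L+\ell}+4^Lt_\ell/S\big)\le768\cdot4^L$$

runs. Phase II uses at most

$$4^L\sum_{i\ge0}(3/4)^i\big(1+8\log(6^{i+1}/\delta)\big)\le4^L\big(234+32\log(1/\delta)\big).$$

The sum is at most $350\cdot4^L\log(18/\delta)$.

*Step 1: the error in terms of the label error rates.* Put

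$$\eta_\ell=H_\ell-H,\qquad\rho_\ell=\operatorname{av}_\ell|\eta_\ell|,\qquad R=\sum_{\ell=0}^Lb_\ell\rho_\ell,\qquad\lambda=2^L/S.$$

The definitions give $\lambda\le N_\ell$, $\lambda^2\le N_0$, $b_L=4$ and $\sum_\ell b_\ell\le8$. For $\ell<L$, they also give

$$\lambda/N_{\ell+1}\le t_{\ell+1}2^{\ell+1-L}\le b_\ell.$$

Let $\zeta=\operatorname{av}_0H-G(q)$ and $\zeta_\ell=\operatorname{av}_\ell\eta_\ell-\operatorname{av}_{\ell+1}\eta_\ell$. Rearranging the estimator,

$$\widehat G-G(q)=\zeta+\sum_{\ell=0}^{L-1}\zeta_\ell+\operatorname{av}_L\eta_L.$$

Let $\mathcal H_\ell$ be generated by the scenarios, the sets $I_0,\dots,I_\ell$ and the labels $H_0,\dots,H_\ell$. Given $\mathcal H_\ell$, the values of $\eta_\ell$ form a fixed population in $\{-1,0,1\}$ with mean square $\rho_\ell$, and $I_{\ell+1}$ is a uniform sample from it. By (F2) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,

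$$\mathrm E\big(e^{\pm\lambda\zeta_\ell}\mid\mathcal H_\ell\big)\le\exp(\lambda^2\rho_\ell/N_{\ell+1})\le\exp(\lambda b_\ell\rho_\ell).$$

Similarly, $\mathrm Ee^{\pm\lambda\zeta}\le\exp(\lambda^2/N_0)\le e$. Condition successively, use $|\operatorname{av}_L\eta_L|\le b_L\rho_L$, and add the bounds for the two signs. This gives

$$\mathrm E\exp\big(\lambda(|\widehat G-G(q)|-R)\big)\le2e.\tag{8}$$

No independence among the labels has been used.

*Step 2: the error rates in terms of the audit sample.* Put $\hat\rho_\ell=\operatorname{av}_L|\eta_\ell|$ and $\widehat R=\sum_\ell b_\ell\hat\rho_\ell$. Given $\mathcal H_\ell$, the set $I_L$ is a uniform subset of $I_\ell$ of size $2^L$. By (F2) and $1-e^{-1}\ge1/2$,

$$\mathrm E\exp\big(2^L(\rho_\ell/2-\hat\rho_\ell)\big)\le1.$$

Apply convexity of the exponential with weights $b_\ell/8$, placing any remaining weight on zero. We obtain

$$\mathrm E\exp\big(2^L(R/2-\widehat R)/8\big)\le1.\tag{9}$$

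*Step 3: wrong verdicts.* Let $\bar Y$ be a batch mean at stage $k$. Each of the events $\bar Y-\mu>2^{-k}$ and $\bar Y-\mu<-2^{-k}$ has probability at most $1/2$. This follows from symmetry, or from Cantelli's inequality when the variance is at most 1. A wrong verdict requires a specified one of these events in at least three quarters of the batches. By (F1), its conditional probability is at most $\delta6^{-(L-k+1)}$. The expected number of wrong verdicts is therefore at most

$$\sum_{i\ge0}3^i\,\delta\,6^{-i-1}=\delta/3.$$

*Step 4: coverage.* By Markov's inequality, (8), (9) and Step 3, the following statements hold together with probability at least $1-\delta$:

$$|\widehat G-G(q)|\le R+\lambda^{-1}\log(6e/\delta),\qquad R\le2\widehat R+16\cdot2^{-L}\log(3/\delta),$$

and no verdict is wrong. The last statement implies $\hat\rho_\ell\le\bar\rho_\ell$ for all $\ell$. Combining the three gives $|\widehat G-G(q)|\le W$.

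*Step 5: missing verdicts.* Now assume (R1) and (R2). Suppose that $x=|\mu-q|>2^{1-k}$. A batch at stage $k$ fails to support the correct verdict only if $|\bar Y-\mu|\ge x/2$. This has probability at most $4A^24^{-k}/x^2$. If there is no verdict, more than a quarter of the batches fail. By Markov's inequality, the probability of no verdict is at most $\min(1,y^2/x^2)$, where $y=4A2^{-k}$. This bound is trivial for $x\le2^{1-k}$. Averaging over the scenario and using (R2) bounds the probability by

$$\int_0^1\Pr\big(|\mu-q|\le y/\sqrt u\big)\,du\le A(4y+C^{-1/2})\le17A^22^{-k}.$$

For the analysis, generate the stage-$k$ batches at all $2^L$ audit scenarios, which are i.i.d. Let $U_k$ count those whose batches give no verdict. Then $U_k$ is binomial with mean at most $17A^22^{L-k}$. No scenario is abandoned at stage 0. At most $(U_k-3^{L-k-1})_+$ are abandoned at stage $k+1$, and at most $U_L$ remain undecided at the end. By (F3), the expected number of missing verdicts is at most

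$$17A^2+\sum_{i\ge1}\exp\big(34A^22^i-3^{i-1}\big)\le K.$$

*Step 6: the expectation.* Each block consists of i.i.d. scenarios, so $\mathrm E\hat\rho_\ell=\mathrm E\rho_\ell=2^{-\ell}e(\ell,t_\ell)$. Hence

$$\mathrm E\widehat R=\mathrm ER=4\cdot2^{-L}\sum_\ell t_\ell e(\ell,t_\ell).$$

Steps 3 and 5 give $\mathrm E\bar\rho_\ell\le\mathrm E\hat\rho_\ell+K2^{-L}$. Jensen's inequality in (8) gives $\mathrm E|\widehat G-G(q)|\le\mathrm ER+\lambda^{-1}\log(2e)$. Since $1\le S\le2\sum_\ell t_\ell$, these bounds imply (3). □

**PROOF. (THEOREM 3.4)** Since $j\le L-\ell$, the number of runs is at most

$$\sum_\ell(1+j/32)\cdot2\cdot2^{j/2}\cdot512\cdot2^j4^\ell\le1024\cdot4^L\sum_{i\ge0}(1+i/32)2^{-i/2}\le4000\cdot4^L.$$

Let $\bar e(\ell,t)=\mathrm E\hat e(\ell,t)$. We apply Theorem 3.2 and the triangle inequality for numbers of disagreements. Since $\theta_j\le1$, they give

$$|\bar e(\ell,t)-e(\ell,t)|\le e(\ell,1)\le K,\qquad\operatorname{Var}\hat e(\ell,t)\le Kt^{-6}2^{-j/2}.$$

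Define $\Xi=\sum_\ell\sum_{t\in\mathcal T_\ell}t\,|\hat e(\ell,t)-\bar e(\ell,t)|$. Each value of $j$ occurs at no more than two levels, and $t^{-2}\le2^{j/16}$. Thus

$$\mathrm E\Xi\le K\sum_{j\ge0}(1+j)2^{j/16-j/4}\le K.$$

Let $t_\ell^*$ be the smallest integer power of two that is at least $\theta_{j(\ell)}$. The widths are nonincreasing, so $2^{-1/32}\theta_j\le\theta_{j+1}\le\theta_j$. It follows that $(t_\ell^*)$ is a profile. By Theorem 3.2, $\bar e(\ell,t_\ell^*)\le K$. The minimizing property of $(\hat t_\ell)$ now gives

$$\sum_\ell\hat t_\ell\big(1+\bar e(\ell,\hat t_\ell)\big)\le\sum_\ell t_\ell^*\big(1+\bar e(\ell,t_\ell^*)\big)+2\Xi\le K\sum_{j=0}^L\theta_j+2\Xi.$$

Because $1+e(\ell,t)\le K(1+\bar e(\ell,t))$, it remains to bound $\sum_j\theta_j$. Summing the inequality $\theta_j\le d_{\lfloor2^{j/8}\rfloor}+2^{-1/32}\theta_{j-1}$ gives

$$\sum_{j=0}^L\theta_j\le K\Big(1+\sum_{0\le i\le L/8}d_{2^i}\Big)\le K\Lambda.$$

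The last step uses $2^L\le C$ and $d_{2^i}\le2\sum_{2^{i-1}<k\le2^i}d_k/k$. □

**PROOF. (THEOREM 3.5)** *Cost.* The procedure uses at most $B_0+K_14^L\le C$ runs. Every test has a level parameter between 1 and $L$, and $4^L\le C$, so Theorems 3.3 and 3.4 apply.

*Coverage.* We have $\Pr(\mu\le Q)\ge1-\beta$ and $\Pr(\mu\ge Q)\ge\beta$. By Assumption M, each initial output satisfies $\Pr(Y\le Q+1)\ge\beta_*/2$ and $\Pr(Y\ge Q-1)\ge\beta_*/2$. The initial interval therefore misses $Q$ with probability at most $2e^{-B_0\beta_*/2}\le\alpha/2$.

Given the past and its pilot, each test has a fixed threshold and a fixed profile. By Theorem 3.3, the probability that some test interval misses its $G(q)$ is at most $2\sum_s\delta_s\le\alpha/2$. If none misses, no update removes $Q$. Indeed, $G(q)>1-\beta$ implies $Q\le q$, and $G(q)<1-\beta$ implies $Q>q$.

*Width.* By (R1), the initial interval has expected length at most $2+4AB_0$. This proves the claim when $C$ is below any given constant depending on $(A,\alpha,\beta)$. We may therefore assume that $L$ is large.

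By Theorems 3.3 and 3.4, each test at step $s$ satisfies, conditionally on the earlier steps,

$$\mathrm E\big(|\widehat G-G(q)|+W\big)\le\varepsilon_s:=K\Lambda(s+1)2^{s/4-L}.$$

We take $K\ge1$ here, so that $\varepsilon_s\ge C^{-1/2}$. Maximality of $L$ gives $C\le K4^L$, and hence $\Lambda\le1+A(1+\log C)\le KL$. Thus $\max_{s<3L}\varepsilon_s\le KL^22^{-L/4}$, which is at most $1/(4A)$ for large $L$.

Let $y$ and $y'$ be the lengths before and after step $s$. Suppose first that $y\ge6AC^{-1/2}$. One trisection point $q$ has $|q-Q|\ge y/6$, whether or not $Q$ is in the current interval. If its test is inconclusive, then $|\widehat G-G(q)|+W\ge|G(q)-(1-\beta)|$. By (R3) and Markov's inequality, this has conditional probability at most $A\varepsilon_s(1+6/y)$. Any update gives $y'\le2y/3$. Therefore

$$\mathrm E(y'\mid\text{past})\le\frac23y+\frac y3A\varepsilon_s\Big(1+\frac6y\Big)\le\frac34y+2A\varepsilon_s.$$

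If $y<6AC^{-1/2}$, the final bound still holds, because $y'\le y\le2y/3+2AC^{-1/2}$. Iterating,

$$\mathrm E(C_U-C_L)\le(3/4)^{3L}(2+4AB_0)+2A\sum_{s<3L}(3/4)^s\varepsilon_s\le K\Lambda2^{-L},$$

since $(3/4)^3<1/2$ and $(3/4)2^{1/4}<1$. Finally, $2^{-L}\le KC^{-1/2}$. □

**PROOF. (THEOREM 4.1)** Put $w=C^{-1/2}$, $\varepsilon=1-2\alpha$ and $\kappa=\varepsilon/40$. Let $J$ be the largest integer with $2^Jw\le\beta_*/4$. For $1\le j\le J$, put

$$x_j=2^jw,\qquad\sigma_j=\tau_{2\cdot8^j},\qquad\text{and let }\ \Sigma=\sum_{j=1}^J\sigma_j.$$

The assumption on $C$ gives $J\ge1$ and $2\cdot8^{J+1}\ge C$. Grouping the terms with $2\cdot8^j<k\le2\cdot8^{j+1}$ shows that

$$1+\sum_{k=1}^C\tau_k/k\le5+3\Sigma.\tag{10}$$

*Construction.* Embed the scenario space in $\mathbb R$ and apply the distribution function. This gives a variable $v(F)\in[0,1]$ whose probability of lying in any subinterval differs from the length of that subinterval by at most $2C^{-2}$.

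Partition $[0,1]$ into intervals, called *groups*. For each scale $j$, there are $8^j$ groups of length $x_j/8^j$. Their total length is $\rho=\sum_jx_j\le\beta_*/2$. One background group has length $1-\rho$. Give each nonbackground group a sign $\xi\in\{-1,1\}$.

On a group of scale $j$, set $\mu=x_j(3\xi/2+u)$, where $u$ is $v$ rescaled affinely to $[-1/2,1/2]$. On the background group, let $\mu$ be $v$ rescaled affinely to $[-a,1-a]$, where

$$a=\frac{1-\beta-\rho/2}{1-\rho}.$$

Both $a$ and $1-a$ are at least $3\beta_*/4$.

Number the groups $0,1,2,\dots$, with the background first and the others by increasing scale. Let a stream consist of independent uniforms $U_i$, and put $Z_i=\Phi^{-1}(|2U_i-1|)$, where $\Phi$ is the standard normal distribution function. The $Z_i$ are independent standard normals. The error is $Z_0$ on the background and $\sigma_jZ_i$ on group $i$ of scale $j$. Such a group has $i\le2\cdot8^j$, so $\sigma_j\le\tau_i$. Taking $V=\operatorname{span}(Z_0,\dots,Z_{k-1})$ shows that $d_k\le\tau_k$.

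*Membership in $\mathcal G$.* Let $G^\circ$ and $Q^\circ$ be the distribution function and percentile that would result if $v$ were exactly uniform. The density of $G^\circ$ is at most 2 everywhere and at least $3/4$ on $[-3\beta_*/4,3\beta_*/4]$. With $\bar\xi_j$ denoting the average sign at scale $j$,

$$G^\circ(0)=1-\beta-\Delta,\qquad\Delta=\frac12\sum_jx_j\bar\xi_j,\qquad|\Delta|\le\beta_*/4.$$

Hence $Q^\circ$ has the sign of $\Delta$, and $|\Delta|/2\le|Q^\circ|\le\beta_*/3$.

There are at most $2\cdot8^J\le C^{3/2}/256$ groups. Therefore $\sup|G-G^\circ|\le w/128$ and $|Q-Q^\circ|\le w/96$. Condition (R2) follows, and (R1) holds because all means lie in $[-a,1-a]$. For (R3), suppose that $|q-Q|\ge w$, and put $y=\min(|q-Q|,5\beta_*/12)\ge w$. Then

$$|G(q)-(1-\beta)|\ge\frac34\Big(y-\frac w{96}\Big)-\frac w{128}\ge0.7y\ge\frac{\beta_*}4\min(|q-Q|,1).$$

Every choice of signs thus gives a member of $\mathcal G$.

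*Two priors.* Let $\gamma_j=\kappa\sigma_j2^{-j}\le1/2$. Under $\Pr_\pm$, the signs are independent, with mean $\pm\gamma_j$ at scale $j$. We bound the Kullback–Leibler divergence between the two laws of everything that the procedure observes.

Condition on the past and on the next requested run. The two conditional laws of its output agree in three cases: the group is the background, the group has $\sigma_j=0$, or the group has already been run on the requested stream. In every other case, the output is a known quantity plus $3x_j\xi/2+\sigma_jZ$, where $Z$ is a new standard normal.

In that case, let $h(\xi)=\Pr_+(\xi\mid\text{past})/\Pr_-(\xi\mid\text{past})$. The likelihood of the past factors over the groups, so

$$\frac{h(1)}{h(-1)}=\Big(\frac{1+\gamma_j}{1-\gamma_j}\Big)^2.$$

Since $h$ has conditional mean 1 under $\Pr_-$, we have $h(-1)\le1$. Hence $0\le h(1)-h(-1)\le16\gamma_j$.

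Let $\pi$ and $\pi'$ be the $\Pr_-$ posterior probabilities of $\xi=1$ before and after the run. By Bayes' formula, the likelihood ratio of the new output is

$$1+\big(h(1)-h(-1)\big)(\pi'-\pi).$$

By Pinsker's inequality, $2\mathrm E_-((\pi'-\pi)^2\mid\text{past})$ is at most the conditional mutual information between $\xi$ and the output. That information is at most the divergence of $\mathrm N(\pm3x_j/2,\sigma_j^2)$ from $\mathrm N(0,\sigma_j^2)$, which is $9x_j^2/(8\sigma_j^2)$. The conditional chi-squared divergence, and hence the conditional Kullback–Leibler divergence, is thus at most

$$256\gamma_j^2\cdot\frac{9x_j^2}{16\sigma_j^2}=\frac{144\kappa^2}C.$$

This holds for every past. The chain rule bounds the total divergence by $144\kappa^2$. By Pinsker's inequality, the total variation distance is at most $9\kappa\le\varepsilon/4$.

*Case 1: $\kappa\Sigma\ge6/\sqrt\varepsilon$.* Under $\Pr_\pm$, the variable $\Delta$ has mean $\pm\kappa\Sigma w/2$ and variance at most $\frac14\sum_jx_j^2/8^j\le w^2/4$. By Chebyshev's inequality, $\pm\Delta\ge\kappa\Sigma w/4$ with probability at least $1-\varepsilon/9$. On that event,

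$$\pm Q\ge\frac{\kappa\Sigma w}8-\frac w{96}\ge z:=\frac{\kappa\Sigma w}{10}.$$

Coverage implies that both $\Pr_+(C_U\ge z)$ and $\Pr_-(C_L\le-z)$ are at least $1-\alpha-\varepsilon/9$. Consequently,

$$\Pr\nolimits_-(C_U-C_L\ge2z)\ge\varepsilon-\frac{2\varepsilon}9-\frac\varepsilon4\ge\frac\varepsilon2.$$

Some choice of signs therefore has expected width at least $\varepsilon\kappa\Sigma w/10$. Since $\Sigma\ge5$ in this case, (10) gives the claim.

*Case 2: $\kappa\Sigma<6/\sqrt\varepsilon$.* Now the right side of (10) is bounded in terms of $\alpha$. Use the construction with the background group alone, so that $\rho=0$, and shift all means by $\kappa w$ or by $-\kappa w$. Both simulators belong to $\mathcal G$, and their percentiles differ by $2\kappa w$. Each new stream contributes divergence $2\kappa^2/C$, and a reused stream contributes none. The total variation distance is thus at most $\kappa$. Under either simulator, the CI contains both percentiles with probability at least $\varepsilon-\kappa\ge\varepsilon/2$. Its expected width is at least $\varepsilon\kappa w$, which gives the claim. □

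**PROOF. (COROLLARY 4.2)** For each scenario, the output lies in an interval of length 1, so Assumption M holds.

Let $n=\lfloor k^{1/T}\rfloor\ge k^{1/T}/2$. Divide $(0,1)$ into $n$ equal cells and replace each $U_i$ by the midpoint of its cell. Because $F_i^{-1}$ is monotone, its oscillations over the cells sum to at most $1/T$. The replacement therefore changes $F_i^{-1}(U_i)$ by at most $1/(T\sqrt n)$ in $L^2$. By (4), it changes $Y$ by at most $n^{-1/2}$ in $L^2$.

The modified output minus $\mu(F)$ is constant on each of the $n^T\le k$ product cells, and these cells do not depend on $F$. Hence $d_k\le n^{-1/2}\le\sqrt2\,k^{-1/(2T)}$. It follows that $\Lambda\le1+\sqrt2(1+2T)\le6T$, and Theorem 3.5 completes the proof. □
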